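# The Exact Resource–Loss Trade-off for Defending against Contagious Attacks with Reallocation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the network security game of Bai et al. (AAAI 2021), an attack spreads for $k$ hops, and the defender may move resources across one edge before the damage is assessed. Their algorithm loses at most $\gamma$ times the optimum when given $\gamma/(\gamma-1)$ times the budget. Their lower bound matches this only at $\gamma=2$, and only for pure strategies.

Assuming P ≠ NP, we determine the trade-off achievable in polynomial time for every constant $\gamma>1$ and every fixed $k\ge1$. If the budget must always be respected, the factor $\gamma/(\gamma-1)$ is optimal, even for mixed strategies. If it must be respected in expectation, the optimal factor is $\gamma\ln\frac{\gamma}{\gamma-1}$. We also find the optimal factor for every fixed support size. The lower bounds hold on networks with unit edge weights and sufficiently large constant degree.

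These barriers disappear on planar networks. For fixed $k$ and $\epsilon>0$, on networks excluding a fixed minor, we compute in polynomial time a pure strategy that is within $1+\epsilon$ of the best pure strategy in both resource and loss.

## 1 Introduction

In a network security game, a defender places resources on the nodes of a graph, and an attacker then strikes where the damage is largest. In many applications, a resource also helps the neighbors of the node that holds it (Gan, An, and Vorobeychik 2015; Li, Tran-Thanh, and Wu 2020).

Bai et al. (2021; 2023) introduced a version of this game for outbreaks. An attack reaches all nodes within distance $k$. The defender responds by transferring resources between neighbors, and every attacked node that stays below its threshold is lost. They gave an algorithm that multiplies the optimal loss by at most $\frac1{1-\epsilon}$ and the budget by $\frac1\epsilon$. Under the Unique Games Conjecture, they showed that the two factors cannot both be smaller than 2.

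This leaves three questions. Is the rest of their curve optimal? What can be gained from mixed strategies, the standard solution concept in security games? Can one do better on the geographic networks that motivate the model?

The second question is where reallocation matters. Without transfers, the loss of a mixed strategy depends only on the marginal distribution of the resource at each node. With transfers, it depends on correlations.

**Example 1.1.** A node with threshold $h$ has no resource of its own. Each of its $h$ neighbors holds one transferable unit with probability $1/2$. If the neighbors use a common coin, the node can be defended half of the time. If they use independent coins, it can be defended with probability $2^{-h}$. In the second case, even 90% more resource rarely suffices when $h$ is large.

We show that it is NP-hard to tell whether a network allows the first kind of behavior or forces the second.

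### 1.1 Our Results

Fix $k\ge1$ and $\gamma>1$. We ask for the least factor $\beta$ on the budget with which a polynomial time algorithm can guarantee at most $\gamma$ times the optimal loss. Assuming P ≠ NP, the answer is as follows (Theorem 3.2).

| Budget and strategy | Threshold for $\beta$ | At $\gamma=2$ |
|---|---|---|
| Strict budget, pure or mixed | $\frac{\gamma}{\gamma-1}$ | $2$ |
| Expected budget, mixture of $m$ pure strategies | $\gamma m\big((\frac{\gamma}{\gamma-1})^{1/m}-1\big)$ | $1.657$ for $m=2$ |
| Expected budget, any mixture | $\gamma\ln\frac{\gamma}{\gamma-1}$ | $1.386$ |

The table is the same whether the optimum is taken over pure or over mixed strategies. In particular, the algorithm of Bai et al. is optimal for every $\epsilon$. Against the mixed optimum, the table also holds for $k=0$.

For the single objective of expected resource plus loss, the approximation threshold is 2 for pure strategies and $e/(e-1)$ for mixed strategies (Corollary 3.1). All these lower bounds follow from one gap theorem (Theorem 3.1), which is our main result.

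We then give a bi-criteria approximation scheme for pure strategies, for fixed $k$, on networks excluding a fixed minor (Theorem 4.1). Degrees, weights, thresholds and values are unrestricted. The exponent of its running time is large, so its interest is theoretical.

### 1.2 Other Related Work

For $k=0$, an optimal pure strategy can be found in polynomial time (Li, Tran-Thanh, and Wu 2020). Bai et al. (2022) study mixed strategies against non-contagious attacks. They prove NP-hardness of the exact problem and give a heuristic that produces small supports.

The lower bound of Bai et al. (2021) rests on the hardness of vertex cover (Khot and Regev 2008), for which a recent preprint gives an unconditional proof (OpenAI 2026). Strong hardness results for hypergraphs, such as those of Guruswami and Lee (2018), similarly bear on pure strategies without transfers. Instances without transfers cannot give our gap theorem; see the remark in Section 3.2. Xie and Ahmed (2020) obtain the trade-off $\gamma/(\gamma-1)$ for chance-constrained covering programs, and our reduction shows that it is optimal there too.

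We use several known ideas. Our gadget is a partition system in the style of Feige (1998), as used for multiple coverage by Barman et al. (2020). Separated scales appear in the hardness of unique coverage (Demaine et al. 2008). Letting a vertex hold labels for its neighbors in an expander follows Dinur (2007) and Moshkovitz (2014). Our mixed strategy is a discrete form of the random threshold rounding used for prize-collecting problems, due to Goemans (see Williamson and Shmoys 2011). The approximation scheme builds on Baker (1994) and Dvořák (2020). Its new ingredient is that, on a shallow tree, attacks can share a bounded number of reallocation plans per node.

## 2 Model Description

The network is a connected undirected graph $G=(V,E)$ with $n$ nodes. Node $v$ has a *threshold* $\theta_v\ge0$ and a *value* $\alpha_v\ge0$. Edge $(z,v)$ has a *weight* $w_{zv}\in[0,1]$. All numbers are rational. Let $N_k(u)$ be the set of nodes within distance $k$ of $u$.

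### 2.1 Allocation and Reallocation

An *allocation* is a vector $\mathbf r\ge0$ indexed by $V$, and it uses $|\mathbf r|=\sum_v r_v$ resource. We treat resource that a node keeps as a transfer along a loop of weight $w_{vv}=1$.

**Definition 2.1 (Reallocation).** A reallocation of $\mathbf r$ is a flow $\mathbf t$ such that, for every $z\in V$ and $v\in N_1(z)$,
$$0\le t(z,v)\le w_{zv}r_z,\qquad \sum_{v'\in N_1(z)}t(z,v')\le r_z. \tag{1}$$
Node $v$ is *defended* if its *power* $p_v=\sum_z t(z,v)$ is at least $\theta_v$.

### 2.2 Loss and Defending Strategies

A *pure strategy* consists of an allocation $\mathbf r$ and a reallocation $\mathbf t^u$ for each attack $u\in V$. Its loss $\mathsf{Loss}(u)$ is the total value of the nodes of $N_k(u)$ that are not defended under $\mathbf t^u$.

**Definition 2.2 (Mixed Strategy).** A mixed strategy is a distribution over finitely many pure strategies, given as an explicit list. The attacker knows the distribution but not the draw, so the *defending result* is $\max_u\mathbb E[\mathsf{Loss}(u)]$. The strategy meets the *strict budget* $R$ if always $|\mathbf r|\le R$. It meets the *expected budget* $R$ if $\mathbb E|\mathbf r|\le R$.

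Let $\mathsf{OPT}(R)$ be the infimum of the defending result over mixed strategies with strict budget $R$. Let $\mathsf{OPT}_{\rm p}(R)\ge\mathsf{OPT}(R)$ be the minimum over pure strategies.

**Definition 2.3 (Bi-criteria Approximation).** Given $R$, a strategy is $(\gamma,\beta)$-approximate if it meets the budget $\beta R$ and has defending result at most $\gamma\cdot\mathsf{OPT}(R)$. The budget is strict or expected, as specified.

For $\gamma>1$ and integers $m\ge1$, define
$$\beta_m(\gamma)=\gamma m\left(\Big(\frac{\gamma}{\gamma-1}\Big)^{1/m}-1\right),\qquad \beta_\infty(\gamma)=\gamma\ln\frac{\gamma}{\gamma-1}.$$
Then $\beta_1(\gamma)=\gamma/(\gamma-1)$, and $\beta_m(\gamma)$ decreases to $\beta_\infty(\gamma)$ as $m$ grows.

## 3 Computing the Defending Strategy on General Networks

### 3.1 Hardness

The following theorem says that, for many values of $\rho$ at once, it is hard to distinguish two situations. In one, the budget $R$ protects a $\rho$ fraction of what is attacked. In the other, a budget of almost $R/\rho$ protects almost nothing.

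**Theorem 3.1.** *Fix integers $k\ge0$ and $q\ge2$, and let $\epsilon=1/q$. Given a network and numbers $R,L>0$, it is NP-hard to distinguish the following cases.*

- ***Yes.** Some strategy with strict budget $R$ has defending result at most $L$. If $k\ge1$, this strategy is pure.*
- ***No.** For each $j\in\{1,\dots,q-1\}$ there is a nonempty node set $W_j$ such that every pure strategy with $|\mathbf r|\le(1-\epsilon)Rq/j$ satisfies*
$$\frac1{|W_j|}\sum_{u\in W_j}\mathsf{Loss}(u)\ \ge\ \frac{(1-\epsilon)L}{1-j/q}.$$

*This holds even if all edge weights are 1 and the degree is bounded in terms of $k$ and $q$.*

**Proof.** Set
$$K=48q^4,\qquad h_\ell=K^{2\ell}\ \ (1\le\ell\le K^2),\qquad \bar h=h_{K^2},\qquad \xi=\frac1{2q^2\bar h^2}.$$
Below, "constant" means bounded in terms of $k$ and $q$.

**Label Cover.** An instance is a biregular bipartite graph with sides $U$ and $O$, together with a map $\pi_{uo}:\Sigma\to\Sigma'$ on each edge. A labeling $\sigma$ satisfies the edge $(u,o)$ if $\pi_{uo}(\sigma(u))=\sigma(o)$. It is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a $\xi$ fraction can, with degrees and alphabets bounded in terms of $\xi$ (Arora et al. 1998; Raz 1998; Feige 1998). By taking disjoint copies, we may assume that $|U|$ exceeds any given constant.

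Let $H$ be a regular multigraph of constant degree on $U$ whose nontrivial normalized eigenvalues have absolute value at most $\sqrt\xi$. Such graphs can be built in polynomial time for every size, by adding loops to an explicit expander and taking a power (see Dinur 2007).

An *arm* of $o\in O$ is an edge $(u,o)$ followed by an edge $(u,v)$ of $H$. We call $v$ its *end*. A *view* of $v$ is a map $a$ from the $H$-neighbors of $v$ to $\Sigma$. The arm *projects* this view to $\pi_{uo}(a(u))$.

Choose $o$ uniformly, and choose two independent uniform arms of $o$, with ends $v_1,v_2$. Each end is uniform in $U$. We need two facts.

(A) For every $f:U\to\mathbb R$, we have $\operatorname{Cov}(f(v_1),f(v_2))\le\xi\operatorname{Var}f$.

Indeed, the covariance equals $\operatorname{Var}\mathbb E[f(v_1)\mid o]$. By Jensen's inequality, this is at most the variance of the average of $f$ over the $H$-neighbors of a uniform vertex. The eigenvalue bound gives (A).

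(B) Suppose that at most a $\xi$ fraction of edges can be satisfied. Give each $v$ any distribution on its views, and draw views of $v_1$ and $v_2$ independently. Then their projections agree with probability at most $\xi$.

To see this, label each $u$ by $a(u)$, where $a$ is a random view of a random $H$-neighbor of $u$. Independently, label each $o$ by the projection of a random view along a random arm. The expected fraction of satisfied edges equals the agreement probability.

**Suppliers and targets.** Let $R=|U|$. Create a *supplier* $(v,a,c)$ for each $v\in U$, each view $a$ of $v$, and each $c\in\mathbb Z_q$.

Consider all tuples consisting of:

- a scale $\ell\in\{1,\dots,K^2\}$, a vertex $o\in O$ and a map $\chi:\Sigma'\to\mathbb Z_q$;
- for each $b\in\mathbb Z_q$, a sequence of $\bar h$ arms of $o$, called block $b$.

Call a tuple a *bundle* if its $q\bar h$ ends are distinct. Applying (A) to the indicators of single vertices and summing gives $\Pr[v_1=v_2]\le1/|U|+\xi\le2\xi$. By a union bound, at least half of the tuples are bundles. In particular, there are at least $K^2R/2$ bundles.

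For each bundle, block $b$ and *level* $j\in\{1,\dots,q-1\}$, create a *target* with threshold $h_\ell$. Let $v_i$ and $\pi_i$ be the end and projection of the $i$-th arm in block $b$. For $i\le h_\ell$, join the target to the supplier $(v_i,a,c)$ whenever
$$\chi(\pi_i(a))+b+c\in\{0,\dots,j-1\}\pmod q. \tag{2}$$
This bipartite graph has linear size and constant maximum degree $\Delta$. All edges, including those added below, have weight 1. All nodes other than targets have value 0 and threshold 1.

**Attacks.** If $k=0$, let $L=1$. Give each level-$j$ target the value $1/(1-j/q)$, and let $W_j$ be the set of these targets.

If $k\ge1$, give each target the value 1, and let $L=(q-1)!\,(\Delta+1)^k$. For each $j$, greedily form disjoint groups of exactly $L/(q-j)$ bundles, so that no two bundles in a group share an end. A bundle shares an end with only constantly many others. So only constantly many bundles are left over, and at least half are grouped.

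For each group, add a *hub* and join it to each level-$j$ target of the group by a new path of length $k$. Let $W_j$ be the set of these hubs. An attack on a hub reaches exactly its own targets, of which there are $L/(1-j/q)$. Any other attack is too far away to reach a target through a hub, so it reaches at most $(\Delta+1)^k\le L$ targets.

Finally, for every $k$, link the components in a chain by paths with $2k+1$ new nodes, attached at suppliers. The properties above are preserved.

**The Yes case.** Let $\sigma$ satisfy all edges, and let $a_v$ be its restriction to the $H$-neighbors of $v$. For $c\in\mathbb Z_q$, let $\mathbf r^c$ put one unit on each supplier $(v,a_v,c)$, so that $|\mathbf r^c|=R$. Every arm of $o$ projects the view $a_v$ of its end to $\sigma(o)$. Hence a target has $h_\ell$ stocked neighbors whenever
$$\chi(\sigma(o))+b+c\in\{0,\dots,j-1\}\pmod q. \tag{3}$$

If $k=0$, choose $c$ uniformly. Each level-$j$ target can then be defended with probability $j/q$, and its expected loss is at most $1$.

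If $k\ge1$, use $\mathbf r^0$. In each bundle, (3) holds for exactly $j$ of the $q$ blocks. The targets of a hub have disjoint sets of suppliers, so all those satisfying (3) can be defended together. The loss is at most $(q-j)\cdot L/(q-j)=L$. Other attacks also lose at most $L$.

**The No case.** Fix $j$, let $\rho=j/q$, and fix a pure strategy with $|\mathbf r|\le(1-\epsilon)R/\rho$. Let $M(v)=\sum_{a,c}r_{(v,a,c)}$. For uniform $v$, we have $\rho\,\mathbb E M(v)\le1-\epsilon$ and $\mathbb E M(v)\le q$.

Call a level-$j$ target *rich* if its suppliers together hold more than $1-\epsilon/2$ times its threshold. We first show that few targets are rich.

Choose a uniform tuple, not necessarily a bundle, and a uniform block $b$. Write $h=h_\ell$. For $i\le h$, let $Y_i$ be the sum of $r_{(v_i,a,c)}$ over the pairs $(a,c)$ satisfying (2). Then $0\le Y_i\le M(v_i)$, and the mean of $Y_i$ over $\chi$ is $\rho M(v_i)$. If the tuple is a bundle, the suppliers of its target hold $\sum_iY_i$.

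*Large stocks are rarely met.* By Markov's inequality and a union bound, some $M(v_i)$ exceeds $hK$ with probability at most $q/K$. Let
$$\mu_\ell=\mathbb E\big[M(v)\,\mathbf 1\{h_\ell/K<M(v)\le h_\ell K\}\big].$$
Given $\ell$, some $M(v_i)$ lies in this interval with probability at most $K\mu_\ell$. The intervals for different $\ell$ are disjoint, so $\sum_\ell\mu_\ell\le q$. Averaging over the $K^2$ scales gives
$$\Pr[M(v_i)>h/K\text{ for some }i\le h]\le 2q/K. \tag{4}$$

*Small stocks average out.* Fix $\ell$ and $b$. Let
$$f(v)=M(v)\mathbf 1\{M(v)\le h/K\},\qquad Z_i=Y_i\mathbf 1\{M(v_i)\le h/K\}.$$
Then $\mathbb EZ_i\le1-\epsilon$ and $\mathbb EZ_i^2\le qh/K$. Conditioning on $o$ and the arms gives
$$\operatorname{Cov}(Z_1,Z_2)=\rho^2\operatorname{Cov}(f(v_1),f(v_2))+\mathbb E\operatorname{Cov}_\chi(Z_1,Z_2).$$
The first term is at most $\xi h^2/K^2$ by (A).

For the second term, two events of the form (2) are independent unless their projections agree, and their covariance is always at most 1. If $M(v)>0$, give view $a$ of $v$ the probability $\sum_c r_{(v,a,c)}/M(v)$. Otherwise use any distribution. Then $\operatorname{Cov}_\chi(Z_1,Z_2)$ is at most $f(v_1)f(v_2)$ times the probability that the two projections agree. By (B), the second term is also at most $\xi h^2/K^2$. Therefore
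$$\operatorname{Var}\Big(\frac1h\sum_iZ_i\Big)\le\frac qK+\frac{2\xi h^2}{K^2}\le\frac{2q}K.$$

By Chebyshev's inequality, $\frac1h\sum_iZ_i>1-\epsilon/2$ with probability at most $8q^3/K$. We add (4) and then condition on the tuple being a bundle, which at most doubles the probability. So at most a $20q^3/K$ fraction of the level-$j$ targets are rich.

*Other resources help little.* Each level-$j$ target is reached by at most one attack in $W_j$. If it is defended in that attack but is not rich, it gets at least $\epsilon/2$ from itself and its neighbor on the path to its hub. No node contributes in this way to two attacks of $W_j$, so these contributions total at most $|\mathbf r|\le qR$. There are thus at most $2q^2R$ such targets, which is at most a $4q^2/K^2$ fraction.

Altogether, at most a $24q^3/K=\epsilon/2$ fraction of the level-$j$ targets are reached from $W_j$ and defended. At least half of all level-$j$ targets are reached, so at least a $1-\epsilon$ fraction of those reached are lost. Each attack in $W_j$ reaches total value $L/(1-j/q)$, and the theorem follows. ∎

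The No case holds for all levels at once. It therefore constrains the whole distribution of the resource used by a mixed strategy.

**Lemma 3.1.** *Let $\gamma>1$ and $\delta=5\epsilon\gamma^3/(\gamma-1)^2$. In a No instance, consider a mixed strategy with support size at most $m$ and defending result at most $\gamma L$. Then $S=|\mathbf r|/R$ satisfies*
$$\max S\ge\beta_1(\gamma)-\delta\qquad\text{and}\qquad \mathbb ES\ge\beta_m(\gamma)-\delta.$$

**Proof.** For every $x\in[0,1]$, we claim that
$$\Pr[Sx\le1-\epsilon]\le\frac{\gamma(1-x+\epsilon)}{1-\epsilon}. \tag{5}$$
For $x<\epsilon$ the right side exceeds 1. Otherwise choose a level $j$ with $x-\epsilon\le j/q\le x$. The event in (5) implies $S\le(1-\epsilon)q/j$. Averaging the expected loss over $W_j$ gives (5).

List the pure strategies so that their values of $S$ are $s_1\le\dots\le s_m$, repeating a strategy if necessary. Let $P_i$ be the total probability of the first $i$, and let $\tau_i=1-P_i/\gamma$. Then $\tau_0=1$ and $\tau_m=1-1/\gamma$.

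If $P_i\ge2\gamma\epsilon$, apply (5) with $x=\tau_i+2\epsilon$. Its right side is $(P_i-\gamma\epsilon)/(1-\epsilon)<P_i$. Hence
$$s_i>\frac{1-\epsilon}{\tau_i+2\epsilon}\ge\frac1{\tau_i}-\frac{3\epsilon}{\tau_m^2}.$$
Taking $i=m$ proves the first claim, which is trivial if $2\gamma\epsilon>1$.

The indices with $P_i<2\gamma\epsilon$ have total probability below $2\gamma\epsilon$. Therefore
$$\mathbb ES\ \ge\ \sum_{i=1}^m\frac{P_i-P_{i-1}}{\tau_i}-\frac{3\epsilon}{\tau_m^2}-\frac{2\gamma\epsilon}{\tau_m}\ \ge\ \gamma\sum_{i=1}^m\Big(\frac{\tau_{i-1}}{\tau_i}-1\Big)-\delta.$$
The ratios $\tau_{i-1}/\tau_i$ have product $\gamma/(\gamma-1)$. The AM–GM inequality gives the second claim. ∎

### 3.2 LP Formulation

We use the relaxation of Bai et al. (2021), in which $p^u_v$ is the power of $v$ under $\mathbf t^u$:
$$
\begin{aligned}
\text{minimize}\quad&\Lambda\\
\text{subject to}\quad&|\mathbf r|\le R,\quad \mathbf t^u\text{ satisfies (1)}&&\forall u,\\
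&p^u_v\ge\theta_vx^u_v,\quad 0\le x^u_v\le1&&\forall u,\ v\in N_k(u),\\
&\textstyle\sum_{v\in N_k(u)}(1-x^u_v)\alpha_v\le\Lambda&&\forall u.
\end{aligned}
$$
Let $\mathsf{LP}(R)$ be its optimal value.

**Lemma 3.2.** *Every mixed strategy with expected budget $R$ has defending result at least $\mathsf{LP}(R)$.*

**Proof.** Take the expectations of $\mathbf r$ and of each $\mathbf t^u$, and set $x^u_v=\Pr[p^u_v\ge\theta_v]$. Since $\mathbb Ep^u_v\ge\theta_vx^u_v$, this solution is feasible with $\Lambda$ equal to the defending result. ∎

**Remark.** If all edge weights are 0, the bound is attained. Draw $\tau$ uniformly from $(0,1]$, and allocate $\theta_v$ to each node whose LP allocation is at least $\tau\theta_v$. The expected resource is at most $R$, and $v$ is defended with probability at least $x_v^u$. So without transfers, optimal mixed strategies under an expected budget are easy to compute. Reallocation is essential to Theorem 3.1.

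### 3.3 Bi-criteria Approximation

**Lemma 3.3.** *Let $\gamma>1$ and $\beta\ge\beta_m(\gamma)$ be rational constants, with $m$ fixed. In polynomial time, we can compute a mixture of at most $m$ pure strategies with defending result at most $\gamma\cdot\mathsf{LP}(R)$. It meets both the expected budget $\beta R$ and the strict budget $\beta_1(\gamma)R$.*

**Proof.** Let $g=1+\beta/(\gamma m)$, and let $\tau_i=\max\{g^{-i},1-1/\gamma\}$ for $0\le i\le m$. The assumption on $\beta$ gives $\tau_m=1-1/\gamma$.

Solve the LP. With probability $\gamma(\tau_{i-1}-\tau_i)$, play its allocation and reallocations divided by $\tau_i$. These probabilities sum to 1, and scaling preserves (1).

Under attack $u$, node $v$ can be lost only if $\tau_i>x^u_v$. By telescoping, this has probability at most $\gamma(1-x^u_v)$, which bounds the defending result. The resource used never exceeds $R/\tau_m=\beta_1(\gamma)R$. Its expectation is at most
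$$R\gamma\sum_{i=1}^m\Big(\frac{\tau_{i-1}}{\tau_i}-1\Big)\le R\gamma m(g-1)=\beta R.\qquad∎$$

For $m=1$, this is the algorithm of Bai et al. (2021).

**Theorem 3.2.** *Assume P ≠ NP. Fix $k\ge0$ and rational numbers $\gamma>1$ and $\beta\ge1$. A $(\gamma,\beta)$-approximate strategy can be computed in polynomial time*

1. *under a strict budget, if and only if $\beta\ge\gamma/(\gamma-1)$;*
2. *under an expected budget with support size at most a fixed $m$, if and only if $\beta\ge\beta_m(\gamma)$;*
3. *under an expected budget, if and only if $\beta\ge\gamma\ln\frac{\gamma}{\gamma-1}$.*

*In the first case a pure strategy suffices. For $k\ge1$, all three statements remain true with $\mathsf{OPT}_{\rm p}$ in place of $\mathsf{OPT}$.*

**Proof.** Lemmas 3.2 and 3.3 give the algorithms. In the third case, $\beta_\infty(\gamma)$ is irrational. So $\beta>\beta_\infty(\gamma)$, and $\beta\ge\beta_m(\gamma)$ for some constant $m$.

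Suppose that an algorithm achieves a value of $\beta$ below the stated threshold. Choose $q$ so large that the number $\delta$ in Lemma 3.1 is smaller than the difference. Note that $\delta$ does not depend on the support size.

Run the algorithm on the instance from Theorem 3.1. In the Yes case, its defending result is at most $\gamma L$. For $k\ge1$, this holds even if it only competes with $\mathsf{OPT}_{\rm p}$. In the No case, Lemma 3.1 shows that no strategy within the allowed budget and support has such a result. Evaluating the output distinguishes the two cases, so P = NP. ∎

If resource is purchased, a natural objective is the *total cost*, which is $\mathbb E|\mathbf r|$ plus the defending result. Define
$$\rho_m=\frac1{1-(1+1/m)^{-m}},$$
so that $\rho_1=2$, $\rho_2=9/5$, and $\rho_m$ decreases to $\rho_\infty=e/(e-1)$. The next result is proved in the appendix.

**Corollary 3.1.** *Fix $k\ge0$ and $m\ge1$. A mixture of at most $m$ pure strategies whose total cost is within $\rho_m$ of the best mixed strategy can be computed in polynomial time. Every smaller constant factor is NP-hard. With unrestricted support, every constant factor below $e/(e-1)$ is NP-hard. For $k\ge1$, the hardness holds even against the best pure strategy.*

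**Remark.** In the proof of Theorem 3.1, the targets of level $j$ define a system of covering inequalities with $0/1$ coefficients on the suppliers. In the Yes case, a solution of cost $R$ violates only a $1-j/q$ fraction of them. In the No case, every solution of cost at most $(1-\epsilon)Rq/j$ violates at least a $1-\epsilon$ fraction. If $\gamma,\beta>1$ and $1/\gamma+1/\beta>1$, choose $j/q$ strictly between $1-1/\gamma$ and $1/\beta$, and write it with a large denominator. It follows that exceeding the allowed violations by a factor of at most $\gamma$, and the optimal cost by a factor of at most $\beta$, is NP-hard. This matches the trade-off of Xie and Ahmed (2020).

## 4 Computing the Defending Strategy on Minor-Free Networks

Our hard instances rely on expansion, which planar networks lack.

**Theorem 4.1.** *Fix $k\ge0$, $\epsilon>0$ and an excluded minor. On networks without that minor, we can compute in polynomial time a pure strategy that uses at most $(1+\epsilon)R$ resource and has defending result at most $(1+\epsilon)\mathsf{OPT}_{\rm p}(R)$.*

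Small separators alone do not give a small dynamic program. Many attacks may cross the same separator, and each has its own reallocation. We reduce the problem to a tree of constant depth, where reallocations can be shared.

### 4.1 Tree Instances

We count a node among its own ancestors.

**Definition 4.1 (Tree Instance).** A $(d,\kappa)$-tree instance is a rooted tree with $N$ nodes, each having a threshold, a value and at most $d$ ancestors, together with the following data.

- Resource moves along weighted arcs, subject to (1). One end of each arc is an ancestor of the other. There is at most one arc per ordered pair, and every node has a loop of weight 1.
- Each attack $u$ has a *location* and reaches a given node set $A_u$. Different attacks have different locations.
- For each ancestor $p$ of the location of $u$, let $Q_{p,u}$ be the union of the child subtrees of $p$ that do not contain that location. We are given a set $F_{p,u}$ that agrees with $A_u$ on $Q_{p,u}$. For each $p$, there are at most $\kappa$ distinct sets $F_{p,u}$.

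**Lemma 4.1.** *Fix $d$, $\kappa$ and $\epsilon\in(0,1/2)$. Suppose we are given $R,L>0$ and a $(d,\kappa)$-tree instance that has a pure strategy with resource at most $R$ and defending result at most $L$. In polynomial time, we can find one with resource $(1+O(\epsilon))R$ and defending result at most $(1+2\epsilon)L$.*

The proof is in the appendix. The constant in $O(\epsilon)$ is absolute.

### 4.2 Reduction to Tree Instances

A *layering* assigns integers to the vertices so that adjacent vertices differ by at most 1. Fix positive integers $b_1,b_2,\dots$. In round $i$ of the *Baker game*, the first player either deletes a vertex or presents a layering of the current graph. In the latter case, the second player selects at most $b_i$ consecutive layers, and play continues on the subgraph they induce.

**Theorem 4.2 (Dvořák 2020).** *For every proper minor-closed class and every fixed sequence $(b_i)$, there are a constant $d$ and a polynomial time strategy for the first player that empties every graph of the class within $d$ rounds.*

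**Proof of Theorem 4.1.** Assume $\epsilon<1/2$ and $R>0$. Let $a_i=(2k+2)\lceil2^i/\epsilon\rceil$ and $b_i=a_i+2k+2$, and use the strategy of Theorem 4.2.

**The tree.** Choose offsets $o_i\in\{0,\dots,a_i-1\}$ for $i\le d$. We build a tree whose nodes are nonempty game positions, with $G$ at the root.

A node at which vertex $z$ is deleted is called a *copy* of $z$. Its only child is the resulting position, if that is nonempty. At a node where a layering is presented in round $i$, split the integers into *cores* of length $a_i$, starting at $o_i$. For each core containing a vertex, create the child induced by that core and $k+1$ further layers on each side.

A vertex passes to at most two children, so the tree has at most $2^dn$ nodes. For independent uniform offsets, it passes to two children in round $i$ with conditional probability at most $\epsilon2^{-i}$. Its expected number of copies is therefore at most $\prod_i(1+\epsilon2^{-i})\le e^\epsilon$.

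For a vertex $v$ present at node $\nu$, descend from $\nu$, choosing at each layering the child whose core contains $v$. This ends at a copy of $v$, which we call $\operatorname{home}(\nu,v)$.

**Arcs.** Copies inherit thresholds and values. Other nodes have threshold and value 0, and only a loop. For a copy $\nu$ of $v$ and each $z\in N_1(v)$, add at most one arc into $\nu$, of weight $w_{zv}$. It starts at the ancestor of $\nu$ that is a copy of $z$, if there is one. Otherwise it starts at $\operatorname{home}(\nu,z)$, provided that $z$ is present at $\nu$.

**Attacks.** Locate attack $u$ at $\operatorname{home}(\text{root},u)$. For $v\in N_k(u)$, let $\mu(u,v)$ be the first copy on the path from the root to this location whose vertex $z$ satisfies
$$\operatorname{dist}_G(u,z)+\operatorname{dist}_G(z,v)\le k.$$
It exists because the location is a copy of $u$.

Fix a shortest $u$–$v$ path in $G$. None of its vertices is deleted before $\mu(u,v)$, by the choice of that node. None is discarded by an earlier layering, because $u$ stays in the core. So $v$ is present at $\mu(u,v)$, and we can define
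$$\phi_u(v)=\operatorname{home}(\mu(u,v),v),\qquad A_u=\{\phi_u(v):v\in N_k(u)\}.$$

On the way from the root to $\phi_u(v)$, no layering discards a neighbor $z$ of $v$. Before $\mu(u,v)$, a neighbor that is present is within $k+1$ layers of $u$. Afterwards, it is within one layer of $v$, which stays in the core. Hence $\phi_u(v)$ has an arc from exactly one copy of each $z\in N_1(v)$.

Let $F_{p,u}$ consist of those $\phi_u(v)$ for which $\mu(u,v)$ is an ancestor of $p$. All other members of $A_u$ lie in the child subtree containing the location of $u$, so $F_{p,u}$ agrees with $A_u$ on $Q_{p,u}$. The set $F_{p,u}$ is determined by the distances, truncated at $k+1$, from $u$ to the vertices deleted at ancestors of $p$. We thus have a $(d,(k+2)^d)$-tree instance.

**Comparing strategies.** Take an optimal pure strategy on $G$, and give every copy of $z$ the amount $r_z$. Under attack $u$, send $t^u(z,v)$ along the corresponding arc into $\phi_u(v)$, for each $v\in N_k(u)$. This satisfies (1) and has the same losses. For some choice of offsets, it uses at most $e^\epsilon R$ resource.

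Conversely, given a strategy on the tree, give $z$ the sum of the allocations of its copies. Let $t^u(z,v)$ be the flow on the corresponding arc into $\phi_u(v)$. This satisfies (1), has the same losses, and uses no more resource.

**The algorithm.** If $\mathsf{LP}(R)=0$, the LP solution is a pure strategy with no loss. Otherwise, $\mathsf{OPT}_{\rm p}(R)$ lies between the least positive value and the total value. Try all $L$ in a geometric sequence of ratio $1+\epsilon$ covering this range, and all of the constantly many offset vectors. Apply Lemma 4.1 with budget $(1+2\epsilon)R\ge e^\epsilon R$, and return the best output that meets the lemma's resource bound. Both errors are $1+O(\epsilon)$, and rescaling $\epsilon$ completes the proof. ∎

## A Missing Proofs

**Proof of Corollary 3.1.** Solve the LP with $R$ as a variable and objective $R+\Lambda$. By Lemma 3.2, its value is a lower bound on the total cost. Since $\beta_m(\rho_m)=\rho_m$, Lemma 3.3 with $\gamma=\beta=\rho_m$ gives the algorithm.

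For hardness, allow also $m=\infty$. The function $\beta_m(\gamma)$ is a power series in $1/\gamma$ with positive coefficients, so it is convex and decreasing. With $c=-\beta_m'(\rho_m)>0$, its tangent at $\rho_m$ gives
$$\beta_m(\gamma)+c\gamma\ge\rho_m(1+c)\qquad\text{for all }\gamma>1. \tag{6}$$
Scale the values in Theorem 3.1 so that $L=cR$. If $c$ is irrational, a rational approximation changes the bounds below arbitrarily little. The total cost in the Yes case is at most $(1+c)R$.

Choose constants $1<\gamma_0<\gamma_1$ such that both $\beta_m(\gamma_0)$ and $c\gamma_1$ are at least $\rho_m(1+c)$. In the No case, consider a strategy with defending result $\gamma L$.

- If $\gamma\ge\gamma_1$, the defending result alone is at least $\rho_m(1+c)R$.
- If $\gamma\le\gamma_0$, apply Lemma 3.1 with $\gamma_0$.
- Otherwise, apply Lemma 3.1 with $\gamma$ and use (6).

The error $\delta$ tends to 0 uniformly on $[\gamma_0,\gamma_1]$ as $q$ grows. In all cases, the total cost is at least $(\rho_m(1+c)-o(1))R$. ∎

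**Proof of Lemma 4.1.** We round the numbers, show that attacks can share reallocations, and then find the shared reallocations by dynamic programming.

**Rounding.** Measure resource in units of $\epsilon R/N^2$, and replace each threshold by $\max\{0,\lceil\theta_v\rceil-N\}$. In the promised strategy, round allocations up and flows down. Each node has at most $N$ incoming arcs, so defended nodes stay defended. The resource grows by at most $\epsilon R$. Reduce flows further so that no node receives more than its new threshold. Call the result the *reference strategy*. The original thresholds can be restored at the end by giving each node $N$ extra units, at total cost $\epsilon R$.

Cap values at $2L$, and round them down to multiples of $\epsilon L/N$. A rounded loss of at most $(1+\epsilon)L$ involves no capped node, so it corresponds to a true loss of at most $(1+2\epsilon)L$. Allocations, flows and losses now range over polynomially many values.

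**Plans and profiles.** Fix an allocation. A *plan at $p$* consists of one of the sets $F_{p,u}$ and an integer flow on the arcs touching proper descendants of $p$. The flow must obey the arc capacities and the supply bounds of those descendants.

Let $Q$ be a union of child subtrees of $p$. The *profile* of the plan on $Q$ records:

- the total value of the undefended nodes of its set that lie in $Q$;
- for each ancestor $z$ of $p$, the flow from $z$ to $Q$;
- for each ancestor $z$ of $p$, the flow from $Q$ to $z$.

A profile has at most $D=2d+1$ coordinates. No arc joins different child subtrees. Hence profiles add over children, and plans with the same set can be combined child by child.

Suppose that some plans are stored at each node. For an attack $u$, call the ancestors of its location the *path nodes*. At each path node $p$, select a stored plan with set $F_{p,u}$ and use it on $Q_{p,u}$. Add an integer flow, within the capacities, on the arcs between path nodes. We say that $u$ is *served* if this can be done so that:

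- each path node $z$ sends at most $(1+\epsilon)r_z$;
- the loss is at most $(1+\epsilon)L$, where a path node counts as defended once it receives $(1-\epsilon)\theta_z$.

If all attacks are served, multiply the flows by $1/(1-\epsilon)$ and the allocation by $(1+\epsilon)/(1-\epsilon)$. This gives a feasible strategy with rounded loss at most $(1+\epsilon)L$.

**A constant number of plans suffices.** Use the reference allocation, and let $\eta=\epsilon/(3d)$. Normalize the three kinds of coordinates by $L$, $r_z$ and $\theta_z$, reading $0/0$ as 0. The reference reallocation for $u$ then has a profile in $[0,1]^D$ on $Q_{p,u}$. We store plans at $p$ that reproduce each such profile within $3\eta$ in every coordinate.

If an attack is located at $p$, store its plan. Classify the attacks located below $p$ by their set $F_{p,u}$ and by the cell of an $\eta$-grid containing their profile. There are at most $\kappa(1+1/\eta)^D$ classes.

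Fix a class, and let $C$ be the set of children whose subtrees contain the location of one of its attacks. For each $c\in C$, choose one such attack. Let $\Pi_c$ be its reference plan on the other child subtrees, extended by zero flow on the subtree of $c$. This plan is accurate within $\eta$ for all attacks of the class located in that subtree. If $|C|\le D/\eta+1$, store all these plans.

Otherwise, call a child *large* for a plan if its subtree contributes more than $\eta$ to some coordinate. Apart from $c$ itself, $\Pi_c$ has at most $D/\eta$ large children. Fix $c_0\in C$, and choose $c_1\in C\setminus\{c_0\}$ that is not large for $\Pi_{c_0}$. Let $\Pi^*$ follow $\Pi_{c_0}$ on the subtree of $c_1$ and $\Pi_{c_1}$ elsewhere.

The profile of $\Pi^*$ on all child subtrees is within $2\eta$ of every profile in the class. Omitting a child that is not large changes it by at most $\eta$ more. Moreover, $\Pi^*$ has at most $D/\eta$ large children. So it suffices to store $\Pi^*$, together with $\Pi_c$ for each $c\in C$ that is large for $\Pi^*$.

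Each node thus stores at most
$$B=\big\lceil1+\kappa(1+1/\eta)^D(D/\eta+1)\big\rceil$$
plans. For any attack, keep its reference flow between path nodes and use the stored plans elsewhere. There are at most $d$ replacements, so each normalized total changes by at most $3d\eta=\epsilon$. Hence every attack is served.

**Dynamic program.** It remains to find the cheapest integer allocation for which at most $B$ plans per node serve all attacks. A *state* of node $c$ lists, for each ancestor $p$, the amount $r_p$ and the following data for every plan stored at $p$:

- its set;
- its *inner profile*, taken on the proper descendants of $c$, with coordinates for all ancestors of $c$;
- if $p\ne c$, its *outer profile*, taken on the child subtrees of $p$ that do not contain $c$.

A state has constantly many entries, each with polynomially many possible values. It determines whether an attack located at $c$ is served, since we can enumerate the selected plans and the flows between path nodes. Discard the states that fail this test.

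The *value* of a state is the least resource on the proper descendants of $c$ with which we can realize the inner profiles and serve all attacks located below $c$. Here we may choose the plans stored below $c$, and the outer profiles are taken as given.

For a child $c'$, an *option* consists of a state of $c'$ and, for each plan listed at $c$, flows on the at most $2d$ arcs between $c'$ and its ancestors. These data determine what $c'$ sends and receives in each plan. They therefore determine the plan's profile on the subtree of $c'$, which we call its *share*. An option is admissible if:

- the flows respect the capacities and the supply bound of $c'$;
- the allocations, sets and outer profiles listed at $c$ are copied to the state of $c'$;
- for each plan stored at $c$, its outer profile at $c'$ equals its inner profile at $c$ minus its share.

The option costs $r_{c'}$ plus the value of its state. The value at $c$ is the least cost of choosing one admissible option per child so that the shares sum to the inner profiles. At a leaf, this requires zero inner profiles.

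The shares are vectors of constant dimension with polynomially many possible partial sums. So we can compute this minimum by processing the children one at a time. Minimizing the value plus $r_{\rm root}$ over the states of the root gives the required allocation and plans in polynomial time. Their cost is at most that of the reference strategy, and undoing the rounding proves the lemma. ∎
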